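\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Condition}{Condition}
\newtheorem{Example}{Example}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Tractability Threshold for Linear Causal Invariance Learning\\ beyond Additive Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning an invariant linear causal model is computationally easy under additive interventions and NP-hard under arbitrary ones. We locate the boundary for assumptions that restrict the covariate Gram matrices and the way each covariate's covariance with the outcome noise varies across environments. One margin $\lambda$, a function of the Gram matrices, governs identification, accuracy and running time. (i) Suppose each non-causal covariate is decorrelated from the noise by its own unknown signed weighting of the environments, taken from a known compact convex set. Suppose also that every weighting in the set decorrelates the causes, and that one gives a positive definite Gram matrix. Then the Gram matrices guarantee identification exactly when $\lambda>0$. In that case a nonconvex objective has a single stationary point, and gradient descent recovers the causal model in time polynomial in the dimension and $1/\lambda$, with optimal sensitivity to errors in the moments. (ii) Consider any compact class of Gram matrices that is stable under rotation, deletion of covariates and direct sums. Every conic restriction on the noise covariances that identifies the model over this class reduces to (i) with no loss of margin. The minimax rate $\lambda^{-1}\sqrt{p/n}$ is then attained in polynomial time. (iii) When $\lambda=0$, apart from two degenerate cases, no polynomial-time estimator works on any neighborhood of the class unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds even for Gaussian models with a unique nonzero invariant predictor.
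\end{abstract}

\section{Introduction}
Data from several environments can separate the causes of an outcome from its other correlates, because the causal equation of the outcome stays fixed while the rest of the system changes \cite{peters}. Whether this can be done efficiently depends on how the rest of the system changes.

\begin{Example}\label{ex:run}
Two hospitals record an exposure $X_1$, a disease score $Y$ and a laboratory marker $X_2$. In hospital $e$,
\[
Y^e=X_1^e+\varepsilon^e,\qquad X_2^e=\theta_eY^e+\varepsilon_2^e,
\]
where $X_1^e,\varepsilon^e,\varepsilon^e_2$ are independent and centered and $\E(\varepsilon^e)^2=1$. The marker is an effect of the disease, and its covariance with the noise is $\E[X_2^e\varepsilon^e]=\theta_e$. Additive interventions may change the laws of $X_1^e$ and $\varepsilon_2^e$, but they require $\theta_1=\theta_2$. Any difference in the calibration of the two assays violates this requirement.
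\end{Example}

With two covariates one can test every subset. With $p$ covariates, each with its own change of calibration, there are $2^p$ subsets.

\subsection{Problem Formulations and Gaps}
Wang, Hu, B\"uhlmann and Guo \cite{negdro} organized the subject around two questions.
\begin{enumerate}
\item[\textit{(Q1)}] \textbf{Identification.} Which conditions on the environments determine the causal outcome model?
\item[\textit{(Q2)}] \textbf{Computation.} Can that model be found without searching over subsets?
\end{enumerate}
They answered both for additive interventions. Their identification condition concerns only the covariates: some signed combination of the Gram matrices must be positive definite. The same condition gives their negatively weighted objective, NegDRO, a benign landscape. For arbitrary interventions, in contrast, the problem is NP-hard even when the invariant model is identified \cite{gu}.

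The first result needs exact equalities such as $\theta_1=\theta_2$. The second does not say how far from additivity the difficulty begins. It is also unclear whether one condition answering both questions is a peculiarity of the additive regime. We show that it holds much more generally.

\subsection{Results and Contributions}
We call the vector $(\E[X_j^e\varepsilon^e])_e$ the \emph{profile} of covariate $j$. An assumption on the interventions is described by the profiles it allows. Additive interventions allow only constant profiles, and general interventions allow any profile for a non-causal covariate. To each assumption and each tuple of Gram matrices we attach a margin $\lambda$.

\begin{enumerate}
\item \textbf{Identification implies a benign landscape.} We let each non-causal profile be cancelled by its own unknown signed weights from a known convex set, all of whose members cancel the causal profiles. Under a definiteness condition, the Gram matrices are identifying if and only if $\lambda>0$ (Theorem~\ref{thm:id}). Whenever they are, our objective has one stationary point, and gradient descent reaches it in time polynomial in $p$ and $1/\lambda$. The estimator amplifies errors in the moments by $1/\lambda$, and no method has a smaller constant (Theorems~\ref{thm:land} and~\ref{thm:alg}).
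\item \textbf{Signed weights capture every spectral identification condition.} Take any closed conic assumption on the profiles, and any compact class of Gram matrices stable under rotation, deletion and direct sums. If they identify the model, the assumption can be weakened to one of the above form without reducing $\lambda$ (Theorem~\ref{thm:dual}). For such classes identification implies polynomial-time estimation at the minimax rate.
\item \textbf{Hardness starts where the margin ends.} If $\lambda=0$, estimation is NP-hard under nonuniform reductions on every neighborhood of the class, even though exhaustive search succeeds on the hard instances (Theorem~\ref{thm:hard}). The exceptions are the purely linear case and the case of a single usable environment contrast.
\item \textbf{Explicit thresholds.} Suppose the causes are unconfounded, and each spurious covariance vanishes or changes sign across two environments. Learning is then polynomial if the Gram matrices have spectra in $[1,K]$ with $K<3+2\sqrt2$, and NP-hard if $K>3+2\sqrt2$. We also find how much non-additivity the condition of \cite{negdro} can tolerate (Corollary~\ref{cor:ex}).
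\end{enumerate}

\subsection{Related Literature}
\paragraph{Additive interventions.} Causal Dantzig \cite{dantzig}, DRIG \cite{drig} and NegDRO \cite{negdro} use the equality of the noise covariances across environments. Signed weights, and the idea that a condition on the covariates can shape the landscape, come from these works. When our weight set is a single point, our estimator solves a linear system of Causal Dantzig type. We claim no novelty for that case.

\paragraph{General interventions.} ICP \cite{peters} and EILLS \cite{eills} search over subsets. The mixed-integer formulation of \cite{mip} certifies optimality by branch and bound, and CoCo \cite{coco} uses a nonconvex objective. Gu et al.\ \cite{gu} prove NP-hardness. They also give a weighted Lasso that is efficient and exact under additional low-dimensional structure. Zhou et al.\ \cite{zhou} give a conditional barrier for invariant subspaces. To our knowledge, none of these works gives a threshold at which the algorithm and the hardness result meet. With nonnegative weights, our residual resembles the sign-agreement rule of \cite{andmask}.

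\paragraph{Complementarity problems.} Our estimating equation is related to the vertical linear complementarity problem \cite{cottle}. We borrow three ideas from that literature. Matrices with positive principal minors do not reverse signs \cite{fiedler,gale}. Merit functions built on them have no spurious stationary points \cite{facchinei}. Smoothing \cite{chen} and running times that depend on a condition number \cite{ye} are also standard. What we add is that the relevant condition number is the statistical modulus of the causal problem, in the sense of \cite{donoho}. The proof of Theorem~\ref{thm:dual} is in the spirit of the lossless S-procedure \cite{megretski} and of separation for matrix convex sets \cite{effros}.

\subsection{Preliminaries and Notations}
There are $k\ge2$ environments. A \emph{design} is a tuple $\Sigma=(\Sigma_1,\dots,\Sigma_k)$ of symmetric $p\times p$ matrices. For $w\in\R^k$ put $\Sigma_w=\sum_ew_e\Sigma_e$. For $u\in\R^p$, let $\Sigma u$ be the $p\times k$ matrix with columns $\Sigma_eu$, and let $\|\Sigma\|=\max_{\|u\|=1}\|\Sigma u\|_F$. Row $j$ of a $p\times k$ matrix $A$ is written $A_j\in\R^k$. Vector norms are Euclidean. Running times count arithmetic operations, square roots and projections onto a fixed convex subset of $\R^k$.

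\subsection{Organization}
Section~\ref{sec:model} sets up the model and the objective. Section~\ref{sec:id} treats identification, Section~\ref{sec:alg} computation, and Section~\ref{sec:hard} hardness. The proofs are in the Appendix.

\section{Multi-environment Model and Covariate-specific Weights}\label{sec:model}
\subsection{Invariance Principle}
In environment $e\in[k]$ we observe $n$ independent draws from
\[
Y^e=(\beta^*)^\top X^e+\varepsilon^e,\qquad X^e\in\R^p .
\]
Let $\Sigma_e=\E[X^eX^{e\top}]$. Let $Z$ and $V$ be the $p\times k$ matrices with columns $\E[X^eY^e]$ and $\E[X^e\varepsilon^e]$. Then
\begin{equation}\label{eq:mom}
Z=\Sigma\beta^*+V .
\end{equation}
The row $V_j$ is the profile of covariate $j$. In a linear structural model with independent centered noises, $V_{je}$ is the variance of $\varepsilon^e$ times the total effect of $Y$ on $X_j$ in environment $e$. We impose no structural equations on the covariates.

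\begin{Definition}[Specification]
A \emph{specification} consists of a subspace $\V_0\subseteq\R^k$ and a closed set $\V\supseteq\V_0$ such that $\V+\V_0=\V$ and $t\V\subseteq\V$ for all $t\in\R$. A pair $(\beta,V)$ is \emph{admissible} if $V_j\in\V$ for every $j$, and $V_j\in\V_0$ whenever $\beta_j\ne0$.
\end{Definition}

Unconfounded causes correspond to $\V_0=\{0\}$. Causes subject to stable hidden confounding correspond to $\V_0=\operatorname{span}(\one)$. The additive regime of \cite{negdro} satisfies the specification $\V_0=\V=\operatorname{span}(\one)$. The model of \cite{eills,gu} has $\V_0=\{0\}$ and $\V=\R^k$.

\begin{Definition}[Weighted specification]
Let $\W\subset\R^k\setminus\{0\}$ be nonempty, compact and convex. Its \emph{weighted specification} is
\[
\V_0=\{a:w^\top a=0\text{ for all }w\in\W\},\qquad
\V=\{a:w^\top a=0\text{ for some }w\in\W\}.
\]
Rescaling $\W$ changes neither set. In the analysis we normalize $\max_{w\in\W}\|w\|=1$ and write $r=\min_{w\in\W}\|w\|>0$.
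\end{Definition}

Each non-causal covariate thus has its own unknown weights, which may be negative. We use two instances later.
\begin{itemize}
\item \emph{Sign reversal.} If $\W$ is the probability simplex, each spurious covariance must vanish or change sign across the environments. This covers any covariate that is randomized in at least one unknown environment.
\item \emph{Near additivity.} If $k=2$ and $\W=\{(-1-s,1):|s|\le\kappa\}$ with $\kappa>0$, the requirement is $|V_{j2}-V_{j1}|\le\kappa|V_{j1}|$. In Example~\ref{ex:run}, the calibration may change by a fraction $\kappa$.
\end{itemize}
In both instances $\V_0=\{0\}$.

\subsection{Nonconvex Continuous Formulation}
The columns of $\Sigma b-Z$ are half the gradients of the environment risks at $b$. For each coordinate we choose the weights that bring the weighted partial derivative closest to $Lb_j$, where $L\ge\|\Sigma\|$ is a fixed scale. With $h(g)=\max_{w\in\W}w^\top g$, define
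\[
\phi_0(t,g)=\min\{h(g),\max\{-h(-g),t\}\}.
\]
This is the projection of $t$ onto the interval $\{w^\top g:w\in\W\}$. For every admissible pair,
\begin{equation}\label{eq:zero}
\phi_0(L\beta_j,-V_j)=0\quad\text{for all }j .
\end{equation}
Indeed, the interval is $\{0\}$ if $\beta_j\neq0$, and it contains $0$ otherwise.

To smooth $\phi_0$, take $\mu>0$ and set
\begin{gather*}
h_\mu(g)=\max_{w\in\W}\{w^\top g-\tfrac\mu2\|w\|^2\},\qquad
m^\pm_\mu(x,y)=\tfrac12\big(x+y\pm\sqrt{(x-y)^2+\mu^2}\big),\\
\phi_\mu(t,g)=m_\mu^-\big(h_\mu(g),\,m_\mu^+(-h_\mu(-g),t)\big).
\end{gather*}
For $\mu\ge0$ our residual and objective are
\begin{equation}\label{eq:obj}
F_\mu(b)=\big(\phi_\mu(Lb_j,(\Sigma b-Z)_j)\big)_{j\in[p]},\qquad \Psi_\mu(b)=\tfrac12\|F_\mu(b)\|^2 .
\end{equation}
The gradient $\nabla h_\mu(g)$ is the projection of $g/\mu$ onto $\W$. Hence $\nabla\Psi_\mu$ costs $O(kp^2)$ operations and $2p$ projections.

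\section{Causal Identification Conditions}\label{sec:id}
\subsection{The Margin of a Design}
Following \cite{negdro}, we look for conditions on the covariates alone. A design is \emph{identifying} if any two admissible pairs with $\Sigma\beta+V=\Sigma\beta'+V'$ have $\beta=\beta'$. Its \emph{margin} is
\begin{equation}\label{eq:margin}
\lambda(\Sigma)=\inf_{\|u\|=1}\Big(\sum_{j:\,u_j\ne0}\dist\big((\Sigma u)_j,\V\big)^2\Big)^{1/2}.
\end{equation}

\begin{Condition}\label{c:pd}
The specification is weighted, and $\Sigma_w\succ0$ for some $w\in\W$.
\end{Condition}

The second requirement is automatic if the Gram matrices are positive definite and $\W$ contains a nonnegative vector. For a single vector $w\perp\one$, it is the heterogeneity condition of \cite{negdro}.

\begin{Theorem}\label{thm:id}
For any specification and design, admissible pairs with moments $Z=\Sigma\beta+V$ and $Z'=\Sigma\beta'+V'$ satisfy
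\[
\|Z-Z'\|_F\ge\lambda(\Sigma)\,\|\beta-\beta'\| .
\]
Under Condition~\ref{c:pd}, equality holds for some pairs with $\beta\ne\beta'$. In that case $\Sigma$ is identifying if and only if $\lambda(\Sigma)>0$. Moreover, any rule that knows $\Sigma$, and knows $Z$ up to Frobenius error $\eta>0$, has worst-case error at least $\eta/\lambda(\Sigma)$.
\end{Theorem}

\subsection{Spectral Conditions Reduce to Signed Weights}
We next allow an arbitrary specification, and consider conditions on the design that do not depend on the dimension.

\begin{Definition}[Class of designs]\label{def:class}
A \emph{class} $\D$ is a nonempty collection of designs, closed in each dimension, that is stable under deleting covariates and under direct sums. We require constants $\ell,L>0$ with $\Sigma_e\succeq\ell I$ and $\|\Sigma\|\le L$ throughout $\D$. The class is \emph{spectral} if it is also stable under $(\Sigma_e)_e\mapsto(O\Sigma_eO^\top)_e$ for orthogonal $O$. Its margin is $\lambda(\D)=\inf_{\Sigma\in\D}\lambda(\Sigma)$.
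\end{Definition}

Any list of eigenvalue bounds on signed combinations $\Sigma_w$, together with the bounds above, defines a spectral class whenever it can be satisfied.

\begin{Theorem}\label{thm:dual}
Let $\D$ be a spectral class and $(\V_0,\V)$ any specification. All designs in $\D$ are identifying if and only if $\lambda:=\lambda(\D)>0$.
\begin{enumerate}
\item[(a)] If $\lambda>0$, there is an ellipsoid $\W$, possibly degenerate, with $r\ge\lambda^2/(4L^2)$ and the following properties. Every admissible pair remains admissible under the weighted specification of $\W$. The margin of $\D$ under that specification is still $\lambda$. Finally, $\Sigma_w\succ0$ for all $w\in\W$ and $\Sigma\in\D$.
\item[(b)] If $\lambda=0$, two admissible Gaussian models with a design in $\D$ and different coefficients generate the same data distribution. In both, $\varepsilon^e\sim N(0,1)$ is independent of the causes in every environment.
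\end{enumerate}
\end{Theorem}

The ellipsoid depends on $\D$ and the specification, but not on $p$. By (b), a class with zero margin cannot be rescued by adding risk invariance, or even the full invariance assumption of ICP.

For $\V_0=\V=\operatorname{span}(\one)$, part (a) yields a vector $w\perp\one$ with $\Sigma_w\succ0$ throughout $\D$. Conversely, such a vector gives every design in $\D$ a positive margin. The condition of \cite{negdro} is therefore necessary and sufficient for this specification over spectral classes.

\section{Computationally Efficient Causal Invariance Learning}\label{sec:alg}
\subsection{Benign Landscape}
\begin{Theorem}\label{thm:land}
Suppose Condition~\ref{c:pd} holds and $\lambda=\lambda(\Sigma)>0$. Let $Z$ be any $p\times k$ matrix. Then $F_0$ has exactly one zero $b_Z$, and every admissible pair $(\beta^*,V)$ satisfies
\begin{equation}\label{eq:opt}
\|b_Z-\beta^*\|\le\frac{\|Z-\Sigma\beta^*-V\|_F}{\lambda}.
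\end{equation}
For each $\mu>0$, the function $\Psi_\mu$ has exactly one stationary point, and for all $b\in\R^p$,
\begin{equation}\label{eq:land}
\|b-b_Z\|\le\frac{9}{r^2\lambda^2}\|\nabla\Psi_\mu(b)\|+\frac{6\mu\sqrt p}{r\lambda}.
\end{equation}
\end{Theorem}

With population moments, \eqref{eq:opt} gives $b_Z=\beta^*$. With perturbed moments it matches the lower bound of Theorem~\ref{thm:id}, including the constant, for every individual design. It also covers misspecification, since $V$ may be the admissible matrix nearest to the true one. No lower bound on the nonzero coefficients is needed.

\subsection{Algorithm Design}
\begin{Algorithm}[Gradient descent with decreasing smoothing]\label{alg}
The inputs are $\Sigma$, $Z$, $\W$ and a tolerance $\tau>0$. Set $L=\|\Sigma\|$, $\alpha=(82L^2\sqrt p)^{-1}$, $b=0$ and $\mu=(\|Z\|_F+\tau)/\sqrt p$.
\begin{enumerate}
\item While $\|F_\mu(b)\|>\mu\sqrt p$, replace $b$ by $b-\alpha\nabla\Psi_\mu(b)$.
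\item If $\mu\sqrt p\le\tau$, return $b$. Otherwise halve $\mu$ and go to step 1.
\end{enumerate}
\end{Algorithm}

The algorithm does not need to know $\lambda$. For data we run it on the empirical moments $\widehat\Sigma,\widehat Z$.

\begin{Condition}\label{c:sg}
For all $e$ and all unit vectors $u$, $\|u^\top X^e\|_{\psi_2}\le\sigma_X$ and $\|\varepsilon^e\|_{\psi_2}\le\sigma_\varepsilon$.
\end{Condition}

\begin{Theorem}\label{thm:alg}
Suppose Condition~\ref{c:pd} holds and $\lambda=\lambda(\Sigma)>0$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} returns $b$ with $\|b-b_Z\|\le9\tau/(r\lambda)$ after at most
\[
C\sqrt p\,\Big(\frac{\|\Sigma\|}{r\lambda}\Big)^2\log\Big(2+\frac{\|Z\|_F}{\tau}\Big)
\]
gradient steps.
\item[(b)] Suppose also that $(\beta^*,V)$ is admissible, Condition~\ref{c:sg} holds, $t\ge0$, and $n\ge Ck\sigma_X^4(p+t)/\lambda^2$. With probability at least $1-2ke^{-t}$, the algorithm applied to $(\widehat\Sigma,\widehat Z)$ obeys the same step bound with $\widehat Z$ in place of $Z$, and its output satisfies
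\[
\|\hat b-\beta^*\|\le\frac{C\sigma_X\sigma_\varepsilon}{\lambda}\sqrt{\frac{k(p+t)}{n}}+\frac{18\tau}{r\lambda}.
\]
\end{enumerate}
\end{Theorem}

By Theorem~\ref{thm:dual}, this applies to every identifying spectral class under every specification. The rate is then minimax, up to factors that depend on $k$ and the scale constants.

\begin{Proposition}\label{prop:low}
Let $\D$ be spectral with $\lambda=\lambda(\D)>0$. Let $p\ge(k+1)^2$ and $n\ge pL^2/\lambda^2$. For every estimator $\hat b$ there is an admissible Gaussian model, with design in $\D$ and noise variances at most $2$, under which
\[
\|\hat b-\beta^*\|\ge\frac{1}{8(k+1)\lambda}\sqrt{\frac{\ell p}{n}}
\]
with probability at least $1/7$.
\end{Proposition}

\subsection{Main Idea of the Proof}
Choose one weight vector $w^j\in\W$ for each covariate, and form the matrix whose $j$th row is the $j$th row of $\Sigma_{w^j}$. If a principal submatrix of it is singular, the margin is zero. So for an identifying design, no principal minor vanishes as the weights vary over the connected set $\W^p$. By Condition~\ref{c:pd} the minors are positive at one choice of weights, and hence at all of them.

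The Jacobian of $F_\mu$ is a row-wise convex combination of such a matrix and $LI$. It is therefore nonsingular, and $\nabla\Psi_\mu$ vanishes only where $F_\mu$ does. The same continuity argument tolerates perturbations of size less than $\lambda$, which gives the constants.

\section{Beyond the Margin: Computational Hardness}\label{sec:hard}
\subsection{The Threshold}
Zero margin means that some admissible coefficients are not identified. Particular instances can still have a unique invariant model, which exhaustive search will find. We show that efficient algorithms cannot follow it there.

Call $b$ \emph{invariant} if $(Z-\Sigma b)_j\in\V_0$ for all $j\in\supp(b)$. Let $\D_\rho$ be the set of designs within distance $\rho$ of $\D$. In the next theorem, an algorithm may be randomized and reads samples rounded to polynomially many bits.

\begin{Theorem}\label{thm:hard}
Suppose $\V\neq\V_0$ and $\dim\V_0\le k-2$. Let $\D$ be a class and let $\lambda(\D)<\rho<\ell$. There are a constant $c>0$ and a family of admissible Gaussian models with designs in $\D_\rho$ such that:
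\begin{enumerate}
\item[(i)] in every environment, $\varepsilon^e\sim N(0,1)$ is independent of the causes, and the eigenvalues of the covariance of $(X^e,Y^e)$ lie in $[c,1/c]$;
\item[(ii)] $\beta^*$ is the only nonzero invariant vector, and exhaustive search recovers its support with high probability from $\mathrm{poly}(p)$ samples;
\item[(iii)] unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no algorithm using $\mathrm{poly}(p)$ samples and time achieves $\|\hat b-\beta^*\|\le c$ with probability $2/3$ on the whole family.
\end{enumerate}
\end{Theorem}

Below, ``NP-hard'' refers to (i)--(iii). By (i), each hard instance is a linear structural model with independent noises on a common graph: order the causes first, then $Y$, then the other covariates.

The two excluded cases are degenerate. If $\V=\V_0$, then \eqref{eq:mom} modulo $\V_0$ is a linear system for $\beta^*$. If $\V\ne\V_0$ and $\dim\V_0=k-1$, there is only one usable contrast, and $\V=\R^k$.

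\begin{Corollary}[Dichotomy]\label{cor:dich}
Fix a specification with $\V\ne\V_0$ and $\dim\V_0\le k-2$. Fix a class $\D$ that is spectral or satisfies Condition~\ref{c:pd} throughout. Let $0<\rho<\ell$, and consider admissible models with designs in $\D_\rho$.
\begin{enumerate}
\item[(a)] If $\rho<\lambda(\D)$, then under Condition~\ref{c:sg} the coefficient $\beta^*$ can be estimated at rate $\sqrt{p/n}$ in polynomial time.
\item[(b)] If $\rho>\lambda(\D)$, estimation is NP-hard.
\end{enumerate}
\end{Corollary}

\subsection{Explicit Thresholds}
\begin{Corollary}\label{cor:ex}
Assume unconfounded causes and Condition~\ref{c:sg}.
\begin{enumerate}
\item[(a)] Under sign reversal, consider all designs with $I\preceq\Sigma_e\preceq KI$. Estimation at rate $\sqrt{p/n}$ takes polynomial time if
\[
K<\frac{\sqrt k+1}{\sqrt k-1}.
\]
It is NP-hard if the strict reverse inequality holds.
\item[(b)] Under near additivity with parameter $\kappa$, consider all designs with $\ell I\preceq\Sigma_1\preceq I$ and $\lambda_0I\preceq\Sigma_2-\Sigma_1\preceq\lambda_1I$, where $0<\ell<1$ and $0<\lambda_0<\lambda_1$. Estimation at rate $\sqrt{p/n}$ takes polynomial time if $\kappa<\lambda_0$. It is NP-hard if $\kappa>\lambda_0$.
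\end{enumerate}
\end{Corollary}

Part (b) gives a computational meaning to the heterogeneity constant of \cite{negdro}. In this normalization, $\lambda_0$ is the largest relative change in the spurious covariances that efficient learning tolerates. For $k=2$, the constant $3+2\sqrt2$ in part (a) also appears in Strang's criterion for the positivity of Jordan products \cite{strang}.

\section{Conclusion}
In the two settings studied here, a condition on the covariates that answers \textit{(Q1)} also answers \textit{(Q2)}. One margin decides identification, fixes the optimal error, bounds the running time and marks the onset of NP-hardness. Signed weights work well beyond additive interventions once each covariate is allowed its own.

Our results concern linear outcome models with $n\gtrsim p$ and a known specification. They do not cover the limited-intervention regime of \cite{negdro}, which uses structure beyond the profiles. We leave open whether an identifying design is always tractable when the specification is not weighted and the class is not spectral.

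\appendix
\section{Proofs of Main Results}
\subsection{Preparation}
\begin{Lemma}\label{lem:basic}
The infimum in \eqref{eq:margin} is attained, and deleting covariates does not decrease it. Also $\lambda(\Sigma)\le\|\Sigma\|$ and $|\lambda(\Sigma)-\lambda(\Sigma')|\le\|\Sigma-\Sigma'\|$. If $\Sigma$ satisfies Condition~\ref{c:pd} and $\|\Sigma'-\Sigma\|<\lambda(\Sigma)$, then so does $\Sigma'$.
\end{Lemma}
\begin{proof}
The expression in \eqref{eq:margin} is lower semicontinuous in $u$ and $1$-Lipschitz in $\Sigma$. It is at most $\|\Sigma u\|_F$ because $0\in\V$. Deleting covariates restricts the range of $u$.

For the last claim, let $w\in\W$ have $\Sigma_w\succ0$. Since $\dist(a,\V)\le|w^\top a|/\|w\|$, we have $\Sigma_w\succeq\lambda(\Sigma)\|w\|I$. The operator norm of $\Sigma'_w-\Sigma_w$ is at most $\|w\|\|\Sigma'-\Sigma\|$.
\end{proof}

\begin{Lemma}[Sign reversal]\label{lem:sign}
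Assume Condition~\ref{c:pd}. Let $u\in\R^p$ and $\Xi\in\R^{p\times k}$. Suppose that for every $j\in\supp(u)$ some $w^j\in\W$ satisfies $u_j\langle w^j,(\Sigma u+\Xi)_j\rangle\le0$. Then $\|\Xi\|_F\ge\lambda(\Sigma)\|u\|$.
\end{Lemma}
\begin{proof}
By scaling and deleting covariates, assume that $\|u\|=1$ and that $u$ has no zero entry. Suppose $\|\Xi\|_F<\lambda(\Sigma)$. For $s\in[0,1]$ and $\omega=(\omega^1,\dots,\omega^p)\in\W^p$, define the matrix $M(s,\omega)$ by
\[
(M(s,\omega)x)_j=\langle\omega^j,(\Sigma x)_j+s(u^\top x)\Xi_j\rangle .
\]
If a principal submatrix $M_{TT}$ were singular, some unit vector $x$ supported in $T$ would have $(\Sigma x)_j+s(u^\top x)\Xi_j\in\V$ for all $j\in T$. This would give $\lambda(\Sigma)\le\|\Xi\|_F$. So no principal minor vanishes on the connected set $[0,1]\times\W^p$. All of them are positive when $s=0$ and each $\omega^j$ is the vector of Condition~\ref{c:pd}. Hence they are positive everywhere.

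Take $M=M(1,(w^j)_j)$. By hypothesis, $(M+D)u=0$ for a nonnegative diagonal matrix $D$. But
\[
\det(M+D)=\sum_{T\subseteq[p]}\det M_{TT}\prod_{j\notin T}D_{jj}\ge\det M>0,
\]
a contradiction.
\end{proof}

Let $\mathcal K=\{(\theta,(1-\theta)w):\theta\in[0,1],\,w\in\W\}$. This is a compact convex subset of the unit ball.

\begin{Lemma}\label{lem:phi}
For $\mu>0$ we have $|\phi_\mu-\phi_0|\le2\mu$, and $\nabla\phi_\mu$ takes values in $\mathcal K$ and is $(5/\mu)$-Lipschitz. For $\mu\ge0$ and $x,x'\in\R^{1+k}$, there is $q\in\mathcal K$ with $\phi_\mu(x)-\phi_\mu(x')=q^\top(x-x')$.
\end{Lemma}
\begin{proof}
Each of $h_\mu$ and $m_\mu^\pm$ is within $\mu/2$ of its unsmoothed version, and $m^\pm_\mu$ is $1$-Lipschitz in the maximum norm. This gives the first claim.

As functions of $(t,g)$, the three maps $t$, $h_\mu(g)$ and $-h_\mu(-g)$ have $(1/\mu)$-Lipschitz gradients in $\mathcal K$. Suppose $f_1,f_2$ have $(c/\mu)$-Lipschitz gradients in $\mathcal K$. Then
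\[
\nabla m_\mu^\pm(f_1,f_2)=\vartheta\nabla f_1+(1-\vartheta)\nabla f_2,\qquad
\vartheta=\frac12\pm\frac{f_1-f_2}{2\sqrt{(f_1-f_2)^2+\mu^2}} .
\]
Here $\vartheta\in[0,1]$ is $(1/\mu)$-Lipschitz and $\|\nabla f_1-\nabla f_2\|\le2$. So the new gradient lies in $\mathcal K$ and is $((c+2)/\mu)$-Lipschitz. Applying this twice proves the second claim.

The last claim follows from the mean value theorem for $\mu>0$, and from compactness of $\mathcal K$ for $\mu=0$.
\end{proof}

\begin{Lemma}\label{lem:jac}
Assume Condition~\ref{c:pd} and $\lambda=\lambda(\Sigma)>0$. Suppose $(Ju)_j=q_j^\top(Lu_j,(\Sigma u)_j)$ with every $q_j\in\mathcal K$. Then $\zeta\|u\|\le\|Ju\|\le\sqrt2L\|u\|$ for all $u$, where $\zeta=r\lambda/3$.
\end{Lemma}
\begin{proof}
The upper bound follows from $\|q_j\|\le1$. For the lower bound, write $q_j=(\theta_j,(1-\theta_j)w^j)$ and $y=Ju$. Let $T=\{j:L|u_j|>|y_j|\}$. Split $u=u'+u''$, with $u'$ supported on $T$ and $u''$ off $T$. Then $\|u''\|\le\|y\|/L$.

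For $j\in T$ we have $u_j(Lu_j-y_j)>0$ and
\[
\theta_j(Lu_j-y_j)+(1-\theta_j)\big(\langle w^j,(\Sigma u)_j\rangle-y_j\big)=0 .
\]
Hence $u_j(\langle w^j,(\Sigma u)_j\rangle-y_j)\le0$. Apply Lemma~\ref{lem:sign} to $u'$, with $\Xi_j=(\Sigma u'')_j-y_jw^j/\|w^j\|^2$. This gives
\[
\lambda\|u'\|\le L\|u''\|+\|y\|/r\le2\|y\|/r .
\]
Since $L\ge\lambda$, we conclude that $\|u\|\le3\|y\|/(r\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}
Put $u=\beta'-\beta$. If $u_j\ne0$, one of $V_j,V'_j$ lies in $\V_0$, so $V_j-V_j'\in\V$. Since $(Z'-Z)_j=(\Sigma u)_j-(V_j-V_j')$, the inequality follows.

For equality, take a unit vector $u$ attaining \eqref{eq:margin}, and let $\beta=0$ and $\beta'=u$. For $j\in\supp(u)$, let $V'_j=0$ and let $V_j$ be a point of $\V$ nearest to $(\Sigma u)_j$. For the other $j$, it suffices to find $V_j,V'_j\in\V$ with $V_j-V_j'=(\Sigma u)_j$.

If $\W$ contains two non-parallel vectors, this is possible because two distinct hyperplanes span $\R^k$. Otherwise $\V=w^\perp$ for a unit vector $w$ with $\Sigma_w\succ0$. The margin is then the least eigenvalue of $\Sigma_w$, and we choose $u$ to be a corresponding eigenvector. Off its support, $(\Sigma u)_j\in\V$, so we take $V_j=(\Sigma u)_j$ and $V_j'=0$.

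Finally, if $\lambda(\Sigma)>0$, rescale the two pairs so that $\|Z-Z'\|_F=2\eta$. The input $(Z+Z')/2$ is consistent with two coefficient vectors at distance $2\eta/\lambda(\Sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:dual}}
Let $H=\V_0^\perp$ and let $\Pi$ be the projection onto $H$. Distances to $\V$ are unchanged by $\Pi$. For $y=(t,a)\in\R\times H$, set $d(y)=\dist(a,\V)$ if $t\neq0$, and $d(y)=0$ if $t=0$. This function is lower semicontinuous and absolutely homogeneous. Put
\[
x_j(\Sigma,u)=(u_j,\Pi(\Sigma u)_j),\qquad \Gamma(\Sigma,u)=\sum_jx_jx_j^\top .
\]
Then $\lambda(\Sigma)^2=\min_{\|u\|=1}\sum_jd(x_j)^2$.

\paragraph{Step-1: Every factorization of $\Gamma$ is realized.}
Let $\Sigma\in\D$ and suppose $\Gamma(\Sigma,u)=\sum_{i=1}^Ny_iy_i^\top$. We claim that some $N$-dimensional $\Sigma'\in\D$ and some $u'$ have $x_i(\Sigma',u')=y_i$ for all $i$.

Form the matrices with rows $x_j$ and $y_i$, and pad both with zero rows to $Np$ rows. Their columns have the same Gram matrix, so an orthogonal matrix $O$ maps the first to the second. The design $O(I_N\otimes\Sigma)O^\top$ and the vector $O(u,0)$ then have the rows $y_i$, followed by zeros. Delete the extra covariates to obtain $\Sigma'$ and $u'$.

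This has two consequences. First, the set $\mathcal B=\{\Gamma(\Sigma,u):\Sigma\in\D,\|u\|=1\}$ is compact, because each element is realized in dimension $k+1$. It is also convex, by taking direct sums.

Second, by Carath\'eodory's theorem for cones and homogeneity, every finite sum $\sum_i(y_iy_i^\top,d(y_i)^2)$ can be rewritten with at most $(k+1)^2$ terms. So $\lambda(\D)$ is an infimum over designs of dimension at most $(k+1)^2$, and it is attained. After deleting covariates, we obtain
\begin{equation}\label{eq:wit}
\Sigma^0u=A+\Xi,\qquad A_j\in\V,\qquad\|\Xi\|_F=\lambda,\qquad\|A\|_F\le L .
\end{equation}
Here $\Sigma^0\in\D$ has dimension $m\le(k+1)^2$, and $u$ is a unit vector with no zero entry. The last bound holds because projecting onto a cone does not increase the norm.

\paragraph{Step-2: The case $\lambda=0$.}
Now $\Xi=0$ in \eqref{eq:wit}. On the design $\Sigma^0\oplus\Sigma^0$, take $\beta=\delta(u,0)$ and let $V$ have blocks $(0,\delta A)$. Obtain a second pair by exchanging the blocks.

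For small $\delta>0$, both pairs are realized by centered Gaussian models with unit noise variance. In both, the noise is independent of the causes. They have the same $Z$ and the same $\E(Y^e)^2=1+\delta^2u^\top\Sigma^0_eu$, hence the same law. This proves (b). Together with Theorem~\ref{thm:id}, it also proves the stated equivalence.

\paragraph{Step-3: Separation.}
Let $0<\lambda'<\lambda$, and consider the convex cone
\[
\mathcal A=\Big\{\Big(\sum_iy_iy_i^\top,\,s\Big):s\ge\sum_id(y_i)^2\Big\}.
\]
It is closed, because the number of terms can be bounded and $d$ is lower semicontinuous. By Step-1 it is disjoint from $\mathcal B\times\{\lambda'^2\}$. So some linear functional $\langle Q,M\rangle-\nu s$ is nonpositive on $\mathcal A$ and positive on $\mathcal B\times\{\lambda'^2\}$.

Clearly $\nu\ge0$. If $\nu=0$ then $Q\preceq0$, which contradicts positivity on $\mathcal B$. So we may take $\nu=1$. Viewing $Q$ as a quadratic form, we have
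\[
Q(y)\le d(y)^2\ \text{ for all }y,\qquad \sum_jQ(x_j(\Sigma,u))\ge\lambda'^2\|u\|^2\ \text{ for all }\Sigma\in\D,\ u .
\]

Define $\tilde Q(t,a)=\sup_{a'\in H}\{Q(t,a')-\|a-a'\|^2\}$. Since $Q(0,\cdot)\le0$, the function being maximized is a strictly concave quadratic. Hence $\tilde Q$ is a quadratic form,
\[
\tilde Q(t,a)=2t\,w_0^\top a-ct^2-a^\top Pa,\qquad w_0\in H,\quad 0\preceq P\preceq I .
\]
It satisfies
\begin{align}
&\tilde Q(t,a)\le0\qquad\text{for }t\in\R,\ a\in\V\cap H,\label{eq:q1}\\
&\sum_j\tilde Q\big(u_j,\Pi(\Sigma u)_j+\xi_j\big)\ge\lambda'^2\|u\|^2-\sum_j\|\xi_j\|^2\qquad\text{for }\Sigma\in\D,\ u,\ \xi_j\in H.\label{eq:q2}
\end{align}

Taking $a=0$ in \eqref{eq:q1} gives $c\ge0$. Applying \eqref{eq:q2} to a one-dimensional design gives $\tilde Q(1,a)\ge-(\|a\|+L)^2$ for all $a\in H$. The choice $a=0$ yields $c\le L^2$. If $w_0\neq0$, the choice $a=-Lw_0/\|w_0\|$ yields $\|w_0\|\le2L$. The coefficients are therefore bounded uniformly in $\lambda'$. Passing to a limit, we may assume \eqref{eq:q1} and \eqref{eq:q2} hold with $\lambda'=\lambda$.

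\paragraph{Step-4: The ellipsoid.}
Put $\W=\{w_0+\sqrt cP^{1/2}y:y\in H,\ \|y\|\le1\}\subset H$. For $w\in\W$ and $a\in H$,
\[
2w^\top a\ge2w_0^\top a-2\sqrt{c\,a^\top Pa}\ge\tilde Q(1,a).
\]
Let $s\in\R^k$ be a one-dimensional design in $\D$. Taking $a=\Pi s-w$ and using \eqref{eq:q2} with $u=1$ and $\xi=-w$, we obtain
\[
2w^\top s\ge\lambda^2+\|w\|^2 .
\]
Hence $\lambda^2/(2L)\le\|w\|\le2L$, which gives the bound on $r$ after normalization. For every $\Sigma\in\D$ and unit vector $u$, the vector $(u^\top\Sigma_eu)_e$ is a one-dimensional design in $\D$. So $\Sigma_w\succ0$.

Let $(\V_0',\V')$ be the weighted specification of $\W$. Since $\W\subset H$, we have $\V_0\subseteq\V_0'$. A vector $a\in H$ lies in $\V'$ exactly when $(w_0^\top a)^2\le c\,a^\top Pa$. This is equivalent to $\tilde Q(t,a)\le0$ for all $t$. Thus \eqref{eq:q1} gives $\V\subseteq\V'$, so admissibility is preserved and the new margin is at most $\lambda$.

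For the reverse inequality, take $\Sigma\in\D$ and a unit vector $u$, and delete the covariates outside $\supp(u)$. In \eqref{eq:q2}, let $\xi_j$ move $\Pi(\Sigma u)_j$ to a nearest point of $\V'\cap H$. The left side is then nonpositive, so $\sum_j\|\xi_j\|^2\ge\lambda^2$. \qed

\subsection{Proof of Theorem~\ref{thm:land}}
By Lemmas~\ref{lem:phi} and~\ref{lem:jac}, for all $\mu\ge0$,
\begin{equation}\label{eq:bilip}
\|F_\mu(b)-F_\mu(b')\|\ge\zeta\|b-b'\|,\qquad\|F_\mu(b)-F_0(b)\|\le2\mu\sqrt p .
\end{equation}
For $\mu>0$, the Jacobian $J$ of $F_\mu$ is a square matrix of the form in Lemma~\ref{lem:jac}. Therefore
\begin{equation}\label{eq:pl}
\|\nabla\Psi_\mu(b)\|=\|J^\top F_\mu(b)\|\ge\zeta\|F_\mu(b)\| .
\end{equation}
By \eqref{eq:bilip}, $\Psi_\mu$ is coercive and so has a stationary point. By \eqref{eq:pl}, its stationary points are the zeros of $F_\mu$, and \eqref{eq:bilip} allows only one. Call it $b_\mu$.

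Since $\|F_0(b_\mu)\|\le2\mu\sqrt p$, the points $b_\mu$ are Cauchy as $\mu\to0$. Their limit $b_Z$ is the unique zero of $F_0$. For any $b$,
\[
\zeta\|b-b_Z\|\le\|F_0(b)\|\le\|F_\mu(b)\|+2\mu\sqrt p .
\]
Combining this with \eqref{eq:pl} gives \eqref{eq:land}.

For \eqref{eq:opt}, put $u=b_Z-\beta^*$ and $\Xi=\Sigma\beta^*+V-Z$. Subtract \eqref{eq:zero} from the $j$th equation of $F_0(b_Z)=0$ and apply Lemma~\ref{lem:phi}. For some $\theta_j\in[0,1]$ and $w^j\in\W$,
\[
\theta_jLu_j+(1-\theta_j)\langle w^j,(\Sigma u+\Xi)_j\rangle=0 .
\]
If $u_j\ne0$, then $\theta_j<1$ and $u_j\langle w^j,(\Sigma u+\Xi)_j\rangle\le0$. Lemma~\ref{lem:sign} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
\textbf{(a)} By Lemma~\ref{lem:phi}, for any increment $v\in\R^p$,
\[
\|F_\mu(b+v)-F_\mu(b)-Jv\|\le\frac5{2\mu}\sum_j\big(L^2v_j^2+\|(\Sigma v)_j\|^2\big)\le\frac{5L^2}{\mu}\|v\|^2 .
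\]
Also $\|F_\mu(b+v)-F_\mu(b)\|^2\le2L^2\|v\|^2$. Therefore
\[
\Psi_\mu(b+v)\le\Psi_\mu(b)+\nabla\Psi_\mu(b)^\top v+L^2\Big(1+\frac{5\|F_\mu(b)\|}{\mu}\Big)\|v\|^2 .
\]
If $\|F_\mu(b)\|\le8\mu\sqrt p$, the coefficient of $\|v\|^2$ is at most $1/(2\alpha)$. By \eqref{eq:pl}, a gradient step then multiplies $\Psi_\mu$ by at most $1-\alpha\zeta^2$. In particular, the bound $\|F_\mu(b)\|\le8\mu\sqrt p$ persists.

This bound holds initially, because $\|F_0(0)\|\le\|Z\|_F$. It also holds after each halving: by \eqref{eq:bilip}, $\|F_\mu(b)\|\le\mu\sqrt p$ implies $\|F_{\mu/2}(b)\|\le4\mu\sqrt p$.

Each value of $\mu$ therefore needs at most $1+\log(64)/(\alpha\zeta^2)$ steps, and there are $O(\log(2+\|Z\|_F/\tau))$ values. At termination $\|F_0(b)\|\le3\tau$, so $\|b-b_Z\|\le3\tau/\zeta$.

\textbf{(b)} Let $\widehat V=\widehat Z-\widehat\Sigma\beta^*$, the empirical version of $V$. Apply Bernstein's inequality on a $1/4$-net to the second moments of $(X^e/\sigma_X,\varepsilon^e/\sigma_\varepsilon)$, as in \cite[Section 4.6]{vershynin}. For $n\ge p+t$, with probability at least $1-2ke^{-t}$,
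\[
\|\widehat\Sigma-\Sigma\|\le C'\sigma_X^2\sqrt{k(p+t)/n},\qquad
\|\widehat V-V\|_F\le C'\sigma_X\sigma_\varepsilon\sqrt{k(p+t)/n},
\]
where $C'$ is an absolute constant. Since $\lambda\le\|\Sigma\|\le2\sqrt k\,\sigma_X^2$, the assumed sample size gives both $n\ge p+t$ and $\|\widehat\Sigma-\Sigma\|\le\lambda/2$ once $C$ is large. By Lemma~\ref{lem:basic}, $\widehat\Sigma$ then satisfies Condition~\ref{c:pd} and has margin at least $\lambda/2$. Apply (a) and \eqref{eq:opt} to $(\widehat\Sigma,\widehat Z)$. \qed

\subsection{Proof of Proposition~\ref{prop:low}}
Take \eqref{eq:wit}, and put $N=\lfloor p/m\rfloor\ge p/(2(k+1)^2)$ and $\delta^2=\ell/(n\lambda^2)$. Use $N$ copies of $\Sigma^0$. Fill any remaining dimensions with part of another copy, with zero coefficients and zero profiles. For $x\in\{0,1\}^N$ set
\[
\beta=\delta\,x\otimes u,\qquad V=\delta(\one-x)\otimes A,\qquad\text{so that}\qquad Z=\delta\,\one\otimes A+\delta\,x\otimes\Xi .
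\]
Let $(X^e,Y^e)$ be centered Gaussian with these moments and with $\operatorname{Var}(Y^e\mid X^e)=1$. The noise variances are at most $1+\|V\|_F^2/\ell\le2$.

Changing one bit of $x$ gives Kullback--Leibler divergence at most $n\delta^2\lambda^2/(2\ell)=1/2$, hence total variation distance at most $1/2$. Round each block of $\hat b$ to the nearer of $0$ and $\delta u$. By Assouad's lemma, some $x$ has at least $N/4$ wrong blocks in expectation. So at least $N/8$ blocks are wrong with probability at least $1/7$. On that event $\|\hat b-\beta\|^2\ge N\delta^2/32$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
We build a block of covariates that has exactly two invariant states. We then couple many blocks so that their states must satisfy a Boolean circuit.

\paragraph{Step-1: A block with two admissible states.}
Choose a design in $\D$ with margin less than $\rho$, and delete the covariates outside the support of a minimizer $u$ in \eqref{eq:margin}. This gives $\Sigma^0\in\D$ of some dimension $m$ with
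\[
\Sigma^0u=A+\Xi,\qquad A_j\in\V,\qquad\|\Xi\|_F<\rho ,
\]
where $u$ is a unit vector with no zero entry. The set $\V\setminus\V_0$ is dense in $\V$, so we may assume that every $A_j\notin\V_0$.

Let $\xi^e$ be column $e$ of $\Xi$. Choose symmetric orthogonal matrices $O_e$ with $\|\xi^e\|O_eu=-\xi^e$, and put $\Sigma^1_e=\Sigma^0_e+\|\xi^e\|O_e$. Then $\Sigma^1u=A$ and $\|\Sigma^1-\Sigma^0\|=\|\Xi\|_F<\rho$.

\paragraph{Step-2: Excluding partial states.}
Since $\dim\V_0^\perp\ge2$, there are linearly independent $w_1,w_2\in\V_0^\perp$ such that $y_i=Aw_i$ has no zero entry for $i=1,2$. Choose $t_1,t_2\in\R^k$ with $w_i^\top t_l=1$ if $i=l$, and $0$ otherwise. With $P_u=I-uu^\top$, define
\[
\Sigma^2_e=\Sigma_e^1+(s_1t_{1e}+s_2t_{2e})P_u,\qquad B_i=\Sigma^2_{w_i}=\Sigma^1_{w_i}+s_iP_u .
\]
We still have $\Sigma^2u=A$, and so $B_iu=y_i$. We claim that $s_1,s_2$ can be chosen arbitrarily small so that:
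\begin{enumerate}
\item[(G1)] every principal submatrix of $B_1$ is nonsingular;
\item[(G2)] for each nonempty $T\subsetneq[m]$, the vector $c_T=(B_1)_{TT}^{-1}(y_1)_T$ satisfies $(B_2)_{TT}c_T\ne(y_2)_T$.
\end{enumerate}

For proper $T$ we have $(P_u)_{TT}\succ0$, so $\det(B_1)_{TT}$ is a nonzero polynomial in $s_1$. For $T=[m]$, use an orthonormal basis beginning with $u$. In it,
\[
B_1=\begin{pmatrix}a&\gamma^\top\\ \gamma&B'+s_1I\end{pmatrix},\qquad (a,\gamma)\ne0 ,
\]
because $y_1\neq0$. The Schur complement $a-\gamma^\top(B'+s_1I)^{-1}\gamma$ is nonzero for large $s_1$. So this determinant is also a nonzero polynomial, and (G1) holds for all but finitely many $s_1$.

Fix such an $s_1$. The vector $(B_2)_{TT}c_T$ is affine in $s_2$, with nonzero slope $(P_u)_{TT}c_T$. So (G2) holds for all but finitely many $s_2$. We also write $c_{[m]}=u$ and $c_\emptyset=0$, and extend each $c_T$ by zeros.

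\paragraph{Step-3: Encoding a circuit.}
By the theorem of Valiant and Vazirani \cite{vv}, satisfiability reduces in randomized polynomial time to finding the satisfying assignment of a circuit promised to have exactly one. We may assume all gates are NAND gates.

Introduce a binary variable $x_0$. For each wire $g$, introduce binary variables $x_g,\bar x_g$ and the equation $x_g+\bar x_g=x_0$. For a gate $g$ with inputs $a,b$, add an auxiliary wire $s$ and the equation $x_a+x_b=2\bar x_g+x_s$. For the output wire impose $x_{\rm out}=x_0$.

Fix an input wire $i$ whose value we wish to learn. If there are $R-1$ wires so far, add $R$ further wires $g$ with $x_g=x_i$. The result is a system $\mathbf Hx=0$ with small integer coefficients in $N=4R-1$ variables. If $x_0=0$, all variables vanish. So under the promise the system has exactly one nonzero binary solution $x$, and this solution has exactly $2R$ ones.

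Let $G=\mathbf H^\top\mathbf H/\Lambda$, where $\Lambda\le\mathrm{poly}(N)$ is the largest absolute row sum of $\mathbf H^\top\mathbf H$. For small constants $\eta,c_0>0$ and $\delta=c_0/\sqrt N$, define
\[
\Sigma_e=I_N\otimes\Sigma_e^2+\eta\,t_{2e}\,G\otimes uu^\top,\qquad Z=\delta\,\one\otimes A,\qquad\E(Y^e)^2=1+2R\delta^2\,u^\top\Sigma^2_eu .
\]
These moments can be computed without knowing $x$. The operator norm of $G$ is at most $1$. So for small $s_1,s_2,\eta$, the design is within $\rho$ of $I_N\otimes\Sigma^0\in\D$, and $\Sigma_e\succeq(\ell-\rho)I$. Also $\|Z\|_F=c_0\|A\|_F$. Thus for small $c_0$, the joint covariances are positive definite with eigenvalues bounded above and below uniformly in $N$. Let the data be centered Gaussian with these covariances.

Put $\beta^*=\delta\,x\otimes u$. Since $Gx=0$, we have $V=\delta(\one-x)\otimes A$. This pair is admissible, and $V$ vanishes on $\supp(\beta^*)$. The noise variance is $\E(Y^e)^2-\beta^{*\top}\Sigma_e\beta^*=1$. This proves (i).

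\paragraph{Step-4: Uniqueness.}
Let $S$ be a nonempty set of covariates that meets block $i$ in $T_i$. An invariant vector $b$ with support $S$ must satisfy
\[
(Zw_1-\Sigma_{w_1}b)_S=0,\qquad(Zw_2-\Sigma_{w_2}b)_S=0 .
\]
We have $\Sigma_{w_1}=I_N\otimes B_1$. By (G1), the first equation has a unique solution supported in $S$, whose blocks are $\delta c_{T_i}$. Put $q_i=u^\top c_{T_i}$. On block $i$, the residual of the second equation is
\[
\delta\big[(y_2-B_2c_{T_i})_{T_i}-\eta(Gq)_iu_{T_i}\big].
\]
Here $|(Gq)_i|\le\max_T\|c_T\|$, a constant. If some $T_i$ is nonempty and proper, then by (G2) this residual has norm at least a constant times $\delta$, provided $\eta$ is small.

Otherwise $q$ is a nonzero binary vector, and the residual on each full block is $-\delta\eta(Gq)_iu$. If $q\ne x$, then $q^\top Gq>0$. Some $i$ with $q_i=1$ then has $|(Gq)_i|\ge1/\Lambda$.

So the residual vanishes for $S=\supp(\beta^*)$, and it is at least $1/\mathrm{poly}(N)$ for every other nonempty $S$. In particular, $\beta^*$ is the only nonzero invariant vector. The inverses of $(\Sigma_{w_1})_{SS}$ are bounded uniformly in $S$ and $N$. Hence the concentration bounds in the proof of Theorem~\ref{thm:alg} control all empirical residuals at once, using $\mathrm{poly}(N)$ samples. Choosing the set with the smallest empirical residual proves (ii).

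\paragraph{Step-5: Decoding.}
On the $2R$ blocks that belong to the copies of wire $i$, the two possible values of $\beta^*$ are at distance $\delta\sqrt{2R}\ge c_0/\sqrt2$. An estimate with error at most $c_0/5$ therefore reveals $x_i$. Repeating the construction for every input wire, with majority votes, recovers the satisfying assignment.

The finitely many real constants of Steps 1 and 2 can be supplied as advice, to polynomially many bits. The covariances are well conditioned, so rounded Gaussian samples can be generated in polynomial time with exponentially small total variation error. An estimator as in (iii) would thus give $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:dich} and~\ref{cor:ex}}
For Corollary~\ref{cor:dich}(a), pass to the ellipsoid of Theorem~\ref{thm:dual} if $\D$ is spectral. By Lemma~\ref{lem:basic}, every design in $\D_\rho$ satisfies Condition~\ref{c:pd} and has margin at least $\lambda(\D)-\rho$. Now apply Theorem~\ref{thm:alg}. Part (b) is Theorem~\ref{thm:hard}.

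In Corollary~\ref{cor:ex}, both classes are spectral and satisfy Condition~\ref{c:pd}. Tractability follows from Theorem~\ref{thm:alg} once the margin is positive. For hardness, it suffices to exhibit a design of zero margin that satisfies the defining inequalities strictly. We then apply Theorem~\ref{thm:hard}, with small $\rho$, to the class that this design generates by deletion and direct sums.

\textbf{(a)} Put $a=(K+1)/2$ and $s=(K-1)/2$. The design $(aI,\dots,aI)$ has margin $a$, because $\dist(\one,\V)=1$. Every design in the class is within $s\sqrt k$ of it. So the margin is at least $a-s\sqrt k$, which is positive when $K<(\sqrt k+1)/(\sqrt k-1)$.

If instead $a<s\sqrt k$, take $p=k$ and $u=\one/\sqrt k$. Let $O_e$ be a reflection that maps $u$ to minus the $e$th basis vector, and put $\Sigma_e=aI+(a/\sqrt k)O_e$. Its spectrum lies strictly inside $(1,K)$. Entry $(j,j)$ of $\Sigma u$ is zero for every $j$, so every row lies in $\V$ and the margin is zero.

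\textbf{(b)} If the class has zero margin, then \eqref{eq:wit} gives a design and a unit vector $u$ with
\[
\lambda_0\le\|(\Sigma_2-\Sigma_1)u\|\le\kappa\|\Sigma_1u\|\le\kappa .
\]
So the margin is positive when $\kappa<\lambda_0$. If $\kappa>\lambda_0$, choose $s\in(\ell,1)$ and $s'\in(\lambda_0,\lambda_1)$ with $s'\le\kappa s$. The one-dimensional design $(s,s+s')$ has zero margin. \qed

\end{document}
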